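# On the Bias–Variance Decomposition for Least Squares Trees with One Feature: a Transition at $N^{1/6}$ Leaves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of an underfitted model is usually attributed to bias. We show that for regression trees it can consist almost entirely of variance. Consider the least squares tree with $K\le c(N/\log N)^{1/3}$ leaves, built from $N$ observations with one uniformly distributed feature and Gaussian noise. Suppose that the regression function is smooth and its derivative is nonzero almost everywhere. If $K\gg N^{1/6}\log N$, the squared bias is negligible compared with the error of the best possible tree with $K$ leaves.

If the derivative has no zeros, the exponent $1/6$ is exact, and for $K\ge\log^8N$ the variance equals $\min(N^{-1/3},K^{-2})$ up to logarithmic factors. For a linear regression function there is a polynomial range of $K$ in which the greedy tree has asymptotically the same error, but that error is almost entirely bias.

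**Keywords:** bias-variance decomposition, regression trees, approximation error, random design, ensembles

## 1. Introduction

The dependence of the error on the complexity of a method is commonly explained in two ways. One splits the error into bias and variance [12]. The other splits it into the approximation error of the model class, also called the measure of adequacy, and a statistical remainder [13]. Squared bias and approximation error are often treated as the same quantity.

Nedel'ko [15] showed that with random features the variance of the kNN method can fall as complexity grows, and observed the same effect in a simulation for trees with one feature. That paper asks in which cases the bias can serve as an estimate of the measure of adequacy. Other effects of random features on the decomposition are discussed in [7].

Existing results on trees do not answer this question. For a single split of a smooth regression function, the split point fluctuates on the scale $N^{-1/3}$ [2; 6], so the variance is small and the bias reproduces the approximation error. For a growing number of leaves there are convergence rates and oracle inequalities [5; 18], but they concern the total error. Averaging is known to reduce the approximation error of purely random trees [1; 14], whose partitions are drawn independently of the data. The lower bounds of [10] involve the worst bias over a class of functions, and do not determine the bias of a given method at a given function.

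In this paper we answer the question for the tree with $K$ leaves that minimizes the residual sum of squares. We assume one feature, Gaussian noise, a smooth regression function $f$, and $K\le c(N/\log N)^{1/3}$. If $f'$ has no zeros and $K\to\infty$, then

$$
\frac{\text{squared bias}}{\text{approximation error}}\longrightarrow
\begin{cases}1,& K\ll N^{1/6}(\log N)^{-1/2},\\[2pt] 0,& K\gg N^{1/6}\log N.\end{cases}
$$

The second line only requires $f'\ne0$ almost everywhere. It covers both strongly underfitted trees and trees whose error has the familiar order $(\log N/N)^{2/3}$.

The informal reason is that jointly optimized split points behave as an elastic chain, which the noise displaces by about $KN^{-1/3}$. Once this exceeds the width $1/K$ of a leaf, the steps of the tree disappear on averaging over samples.

The proofs borrow ideas from the theory of disordered systems. A similar chain, with an independent Brownian potential for each link, is studied in [16]. Here all split points share the same noise. The use of two opposite deformations comes from the Mermin–Wagner argument in the form of [17]; for random environments see [8]. Perturbing the data in order to isolate an optimum is related to the gap estimates of [3] and the attractive geodesics of [9].

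## 2. Problem statement

### 2.1. Regression problem

The sample $S$ consists of $N$ independent copies of $(X,Y)$, where

$$Y=f(X)+\sigma\xi,\qquad X\sim U(0,1),\qquad \xi\sim\mathcal N(0,1),$$

and $\xi$ is independent of $X$. The number $\sigma>0$ and the nonconstant function $f\in C^\infty[0,1]$ are fixed. We write $\|\cdot\|$ for the norm of $L^2(0,1)$.

The trees below are invariant under increasing transformations of the feature. Hence Theorems 1 and 2 also hold for any smooth positive density of $X$ on $[0,1]$, with all errors integrated against that density.

### 2.2. Least squares trees

Let $U_1<\dots<U_N$ be the ordered feature values and $U_0=0$. Renumber the responses so that $Y_i=f(U_i)+\sigma\xi_i$. The vector $\xi$ is standard Gaussian and independent of $U$.

A partition $P$ is a set of integer *knots* $0=t_0<\dots<t_K=N$. Its *cells* are the index intervals $(t_{j-1},t_j]$. For $y\in\mathbb R^N$, let $\bar y_I$ be the mean over an interval $I$, and let $\Pi_Py$ be the vector of cell means. Put
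$$\mathrm{RSS}(P)=|Y-\Pi_PY|^2,$$
where $|\cdot|$ is the Euclidean norm.

The minimizer $\hat P$ is almost surely unique. This is the grouping problem of [11], which can be solved by dynamic programming. The *least squares tree* $\hat f$ equals $\bar Y_I$ on $(U_p,U_q]$ for each cell $I=(p,q]$ of $\hat P$. The last leaf is extended to $1$.

## 3. Bias, variance and adequacy

### 3.1. Decomposition for MSE

Put $b=\mathsf E\hat f-f$. The excess mean squared error is

$$R=\mathsf E\|\hat f-f\|^2=B+V,\qquad B=\|b\|^2,\qquad V=\mathsf E\|\hat f-\mathsf E\hat f\|^2 .$$

The measure of adequacy is $A=\inf\|g-f\|^2$, taken over step functions $g$ with at most $K$ pieces. Clearly $R\ge A$.

Fix an interval $J_0$ on which $|f'|$ is bounded away from zero. A constant approximation on a subinterval of $J_0$ of length $l$ has squared error at least $cl^3$. By convexity $A\ge cK^{-2}$, and equal steps show that this order is exact.

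### 3.2. Notation and basic estimates

We write
$$L=\log N,\qquad w=1/K,\qquad n=N/K,\qquad \lambda=nw^2,$$
and assume throughout that

$$K_0\le K\le c_0(N/L)^{1/3}. \tag{3.1}$$

Here $c_0\le1$ is a small constant depending only on $f$ and $\sigma$. Thus $\lambda\ge L/c_0^3$ and $\sqrt{L/n}\le w$. The large constant $K_0$ and the constants in $\lesssim$, $\asymp$, $O(\cdot)$ depend on $f$ and $\sigma$. From Section 4 on, they also depend on an interval $J$.

"With high probability" means with probability $1-O(N^{-10})$. All variables whose expectations we estimate have second moments $O(N^2)$. The exceptional events therefore contribute $O(N^{-4})$, and we omit this term.

By the Gaussian and Bernstein tail bounds, with high probability, for all $0\le p<q\le N$,

$$
\Big|\sum_{p<i\le q}\xi_i\Big|\lesssim\sqrt{(q-p)L},\qquad
\Big|U_q-U_p-\frac{q-p}N\Big|\lesssim\frac{\sqrt{(q-p)L}+L}{N}. \tag{3.2}
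$$

Let $F_i$ be the mean of $f$ over $((i-1)/N,i/N]$, and let $z=Y-F$. Under (3.2), for every index $i$ and every interval $I$,

$$|f(U_i)-F_i|\lesssim\sqrt{L/N},\qquad \Big|\sum_{i\in I}z_i\Big|\lesssim\sqrt{|I|L}. \tag{3.3}$$

In particular, $|\Pi_Pz|^2\lesssim kL$ for every partition with $k$ cells.

Let $g_P$ be the projection of $f$ onto the step functions with jumps at the points $t_j/N$. Put $a(P)=\|f-g_P\|^2$ and $G_P=\Pi_PF$. Expanding the square gives

$$\mathrm{RSS}(P)=Na(P)-2\langle G_P,z\rangle-|\Pi_Pz|^2+\text{a term independent of }P. \tag{3.4}$$

For adjacent cells $I,I'$ put
$$\mu_y(I,I')=\Big(\frac{|I||I'|}{|I|+|I'|}\Big)^{1/2}|\bar y_{I'}-\bar y_I|.$$
Merging these cells increases the RSS of the data vector $y$ by $\mu_y^2$.

**Lemma 1.** *There are $c_1>0$ and $0<\eta\le c_1/8$, depending only on $f$, with the following property. Suppose that*

$$\Big|\sum_{i\in I}(y_i-F_i)\Big|\le\eta\sqrt{|I|\lambda}\quad\text{for all intervals }I. \tag{3.5}$$

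*Then, in every optimal partition for $y$, the oscillation of $F$ on each cell is $O(w)$, and $\mu_F\ge c_1\sqrt\lambda$ for each pair of adjacent cells.*

*Proof.* Take $\eta\le1$. Condition (3.5) gives $|\mu_y-\mu_F|\le2\eta\sqrt\lambda$.

A partition with more than $K$ cells has two adjacent cells of total length at most $2n$. Since $f$ is Lipschitz, merging them costs $O(\lambda)$. Consequently, adding one or two knots to an optimal partition decreases the RSS by at most $O(\lambda)$.

Suppose that $F$ has oscillation $d$ on a cell $I$. The increments of $F$ are $O(1/N)$. So there is an interval $I_1\subset I$ of length $\gtrsim Nd$ on which $F-\bar F_I$ has constant sign and absolute value at least $d/4$. Making $I_1$ a separate cell gains at least
$$|I_1|(\bar y_{I_1}-\bar y_I)^2\ge\big(c\sqrt{Nd^3}-2\sqrt\lambda\big)_+^2 .$$
Hence $d\lesssim w$.

It follows that the cells meeting the middle half of $NJ_0$ lie in $NJ_0$ and have length $O(n)$. There are at most $K$ of them. After any two cells are excluded, one of the others therefore has length $\gtrsim n$. Its two halves satisfy $\mu_F\ge c_2\sqrt\lambda$, where $c_2\in(0,1]$ does not depend on $\eta$.

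Merge a given adjacent pair and halve such a cell. By optimality, the pair satisfies $\mu_F\ge(c_2-4\eta)\sqrt\lambda$. Take $c_1=c_2/2$ and $\eta=c_2/16$. □

Choose $c_0$ so that (3.3) implies (3.5) for $Y$ with $\eta/2$ in place of $\eta$. The means of $F$ on adjacent cells of $\hat P$ differ by $O(w)$, so Lemma 1 shows that all cells have length $\gtrsim n$. Thus, under (3.2), the jumps of $\hat f$ are $O(w)$ and

$$\sup|\hat f-f|\lesssim w,\qquad \|\hat f-g_{\hat P}\|^2\lesssim KL/N+w\sqrt{L/N}. \tag{3.6}$$

In the second bound, the first term comes from $|\Pi_{\hat P}z|^2/N$. The other comes from moving the jumps from $t_j/N$ to $U_{t_j}$. In particular, $\sup|b|\lesssim w$.

### 3.3. The total error

**Proposition 1.** *Under (3.1), $R\asymp A\asymp K^{-2}$. If also $K=o((N/L)^{1/3})$, then $R/A\to1$.*

*Proof.* The first statement follows from (3.6) and Section 3.1.

Rounding the jumps of a nearly best step function, and adding knots if necessary, gives a partition $P^\circ$ with $a(P^\circ)\le A+O(K/N)$. The vector $G_{\hat P}-G_{P^\circ}$ has at most $2K$ constant pieces and norm $O(w\sqrt N)$. By (3.3) and (3.4),
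$$a(\hat P)\le A+O\big(w\sqrt{KL/N}+KL/N\big)=A+o(w^2).$$
It remains to apply (3.6). □

So in this range the statistical remainder $R-A$ is negligible, and one might expect $V$ to be negligible too.

## 4. The bias for a large number of leaves

**Theorem 1.** *Let $J\subset[0,1]$ be a closed interval of positive length on which $f'$ has no zeros. Under (3.1),*

$$\int_J b^2\lesssim K^{-2}\Big(\frac{N^{1/3}\log^2N}{K^2}\Big)^{1/8}. \tag{4.1}$$

*If $f'\neq0$ almost everywhere, (3.1) holds and $K/(N^{1/6}\log N)\to\infty$, then*

$$B/A\to0,\qquad V/R\to1,\qquad V\asymp K^{-2}.$$

The proof occupies this section. We first show that a partition with nearly minimal RSS must be close to $\hat P$. We then couple two samples so that the optimum for one, after a shift, is nearly optimal for the other. This makes $b$ almost invariant under shifts by many leaf widths.

Changing the sign of the responses if necessary, assume $f'>0$ on $J$. Under (3.5), the optimal cells that meet $NJ$ have length $\asymp n$ by Lemma 1.

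### 4.1. The position of the knots

Let $e(x,x')$ be the squared error of the best constant approximation of $f$ on $[x,x']$. The *cost* of a division of an interval is the sum of $e$ over its pieces.

**Lemma 2.** *Take a subinterval of $J$ of length at least $|J|/2$, and let $k\asymp K$. The subinterval has a division $x_0^*<\dots<x_k^*$ into pieces of length $\asymp w$ such that, for every division $(x_j)$ into $k$ pieces of length $O(w)$,*

$$\mathrm{cost}(x)-\mathrm{cost}(x^*)\gtrsim w^2\Big(\sum_j\big|(x_j-x_{j-1})-(x^*_j-x^*_{j-1})\big|\Big)^2 .$$

*Proof.* Use the coordinate $\zeta(x)=\int^x(f')^{2/3}$, and put $\Delta=\zeta(x')-\zeta(x)$. Written with oriented integrals, $e$ is smooth and changes sign when its arguments are exchanged. It equals $\Delta^3/12+O(\Delta^4)$. Therefore
$$e=\Delta^3/12+\Delta^5\omega,$$
where $\omega$ is a smooth function of the endpoints.

Let $\Delta_j$ be the lengths of the pieces in this coordinate, and let $\bar\Delta\asymp w$ be their mean. Define $x^*$ by minimizing the cost over the convex set of divisions with $0\le\Delta_j\le Cw$. Here $C$ is so large that the set contains all divisions in the statement and $Cw\ge2\bar\Delta$. We have
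$$\sum\Delta_j^3-k\bar\Delta^3=\sum(\Delta_j-\bar\Delta)^2(\Delta_j+2\bar\Delta),$$
while the terms with $\omega$ total $O(w^4)$. Hence $\Delta_j^*=\bar\Delta+O(w^{3/2})$. The minimum is interior, so the linear part of the cost at $x^*$ vanishes.

Put $\delta_j=\Delta_j-\Delta_j^*$ and $\delta=\sum|\delta_j|$. Each endpoint moves by at most $\delta$ in the coordinate $\zeta$, and $\delta^2\le k\sum\delta_j^2$. The Taylor remainder of the cubic terms is
$$\tfrac1{12}\sum\delta_j^2(\Delta_j+2\Delta_j^*)\gtrsim w\sum\delta_j^2 .$$
The remainder of the other terms is $O(w^3\sum\delta_j^2+kw^5\delta^2)=O(w^3\sum\delta_j^2)$. The excess cost is thus $\gtrsim w^2\delta^2$.

Finally, the original length of the $j$-th piece changes by $O(|\delta_j|+w\delta)$, and these changes sum to $O(\delta)$. □

Fix an integer $h$ with

$$1\le h\le\min(n,KN^{2/3}). \tag{4.2}$$

For a partition $P$, let $p$ and $q$ be its first and last knots in $NJ$. Number the knots between them as $p=t_0<\dots<t_k=q$. Let $P^*=(t_j^*)$ be obtained by rounding the points $Nx_j^*$ of Lemma 2 for the interval $[p/N,q/N]$. It depends only on $(p,q,k)$. Put
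$$u_j=t_j-t_j^*,\qquad T(P)=\sum_j|u_j-u_{j-1}|.$$

Let $\Lambda_P(i)=\min(\operatorname{dist}(i,P),h)$ for $p\le i\le q$, and $\Lambda_P(i)=0$ otherwise. Define
$$v_P(i)=\Lambda_P(i)-\Lambda_P(i-1).$$
On a cell $I\subset(p,q]$, the vector $v_P$ equals $1$ at the first $\min(h,\lfloor|I|/2\rfloor)$ indices, $-1$ at the same number of last indices, and $0$ in between. In particular, $\Pi_Pv_P=0$ and $|v_P|^2\le2Kh$.

**Lemma 3.** *With high probability,*
$$T(\hat P)\lesssim KN^{2/3}L,\qquad |\langle v_{\hat P},\xi\rangle|\lesssim D:=KN^{1/3}L^2 .$$

*Proof.* We use Dudley's inequality together with Gaussian concentration [4]. Let a finite set of vectors contain $0$, have norms at most $r_0$, and have covering numbers $\mathcal N(r)$. Then, with probability at least $1-2e^{-x^2/2}$, the maximum of $|\langle v,\xi\rangle|$ over the set is at most
$$C\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr+xr_0 .$$

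Fix $p,q,k$ and an integer $1\le T\le2N$. Consider the partitions of $(p,q]$ into $k$ cells of length $\asymp n$ with $T(P)\le T$. All vectors are restricted to $(p,q]$. For the distance $d(P,P')=\sum|t_j-t'_j|$ we have $d(P,P^*)\le KT$ and

$$|G_P-G_{P'}|^2\lesssim w^2d(P,P'),\qquad |v_P-v_{P'}|^2\lesssim d(P,P'). \tag{4.3}$$

Indeed, let $d_j$ be the total displacement of the two ends of the $j$-th cell. On the common part of the two $j$-th cells, the values of $G$ differ by $O(\min(w,d_j/N))$. At the remaining indices, at most $d_j$ in number, they differ by $O(w)$. Both parts contribute $O(w^2d_j)$. The second bound follows from the description of $v_P$.

To count the partitions, fix $r>0$ and scan $u_0=0,u_1,\dots,u_k$. Record the pair $(j,u_j)$ whenever $u_j$ differs by more than $r^2/K$ from the last recorded value, initially $0$. There are at most $KT/r^2$ records, each with at most $3N^2$ possible values. Two partitions with the same records satisfy $d\le2r^2$, so they coincide if $r\le1/2$.

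Hence, in the metric $\sqrt d$,
$$\log\mathcal N(r)\lesssim KTL/\max(r,1)^2 .$$
Apply the cited inequality with $x\asymp\sqrt L$, and take a union bound over the $O(N^4)$ choices of $(p,q,k,T)$. With high probability, in all these classes,

$$|\langle G_P-G_{P^*},\xi\rangle|\lesssim w\sqrt{KT}\,L^{3/2},\qquad|\langle v_P-v_{P^*},\xi\rangle|\lesssim\sqrt{KT}\,L^{3/2}. \tag{4.4}$$

The same union bound gives $|\langle v_{P^*},\xi\rangle|\lesssim\sqrt{KhL}\le D$.

Now put $T=\max(T(\hat P),1)$. Replacing the part of $\hat P$ between $p$ and $q$ by $P^*$ cannot decrease the RSS. Rounding in the definition of $P^*$ changes $N$ times the cost by $O(Kw^2)$, and the variation by $O(K)$. By Lemma 2, the replacement decreases the term $Na(\cdot)$ in (3.4) by at least $cw^2T^2/N-C$.

By (3.3), $|z-\sigma\xi|\lesssim\sqrt L$. So (4.3) shows that the first bound in (4.4) also holds with $z$ in place of $\xi$. Therefore
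$$w^2T^2/N\lesssim w\sqrt{KT}\,L^{3/2}+KL .$$
As $K\le N^{1/3}$, this gives $T\lesssim KN^{2/3}L$. The second statement follows from (4.4). □

### 4.2. Isolation of the optimum

Call a partition *admissible* if, at each of its interior knots in $NJ$, the two adjacent cells have length at most $C_2n$ and satisfy $\mu_F\ge c_1\sqrt\lambda/2$. The constant $C_2$ is chosen so that the optimal partitions of Lemma 1 satisfy the length bound with $C_2/2$.

**Lemma 4.** *Let $0<\alpha\le1$. With probability $1-O(\alpha+N^{-10})$, every admissible partition $Q$ with $K$ cells satisfies*

$$\mathrm{RSS}(Q)-\mathrm{RSS}(\hat P)\gtrsim\frac{\alpha w}{D}\sum_{t\in Q}\Lambda_{\hat P}(t). \tag{4.5}$$

*Proof.* Fix $U$ and put $\varepsilon=\alpha/D$. Let $\Omega_P$ be the set of $\xi$ for which (3.2) and the bounds of Lemma 3 hold and $P$ is the unique optimum.

For $\xi\in\Omega_P$ consider $y=Y+\tau v_P$ with $0\le\tau\le\varepsilon$. The sum of $v_P$ over an interval $I$ is at most $\min(|I|,h)\le\sqrt{|I|n}$ in absolute value, and $\varepsilon=o(w)$. So all these vectors $y$ satisfy (3.5).

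Let $I_t^-$ and $I_t^+$ be the cells of $Q$ to the left and to the right of an interior knot $t$. Since $\Pi_Pv_P=0$, summation by parts gives
$$\frac{d}{d\tau}\big[\mathrm{RSS}_y(Q)-\mathrm{RSS}_y(P)\big]=2\sum_t\Lambda_P(t)\big(\bar y_{I_t^+}-\bar y_{I_t^-}\big).$$
Only knots in $NJ$ contribute, and near them $F$ is increasing. For admissible $Q$, each relevant difference of means is therefore at least
$$(c_1/2-2\eta)\sqrt{\lambda/(C_2n)}\gtrsim w .$$

Integrate over $\tau$. For the data $Y+\varepsilon v_P$, every admissible $Q\ne P$ is strictly worse than $P$, by at least the amount in (4.5). By Lemma 1, every optimum for these data is admissible. So $P$ is still the unique optimum.

Thus the translated sets $\Omega_P+\varepsilon v_P/\sigma$ are pairwise disjoint, and (4.5) holds on their union. Translation multiplies the Gaussian density at $\xi\in\Omega_P$ by
$$\exp\Big(-\frac{\varepsilon\langle v_P,\xi\rangle}{\sigma}-\frac{\varepsilon^2|v_P|^2}{2\sigma^2}\Big)\ge1-C\alpha .$$
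Here we used Lemma 3 and $|v_P|^2\le2D^2$. Sum over $P$ and integrate over $U$. □

### 4.3. Shifting the sample

Let $i_0$ and $i_1$ be the first and last integers in $NJ$. Take an integer $M$ and a number $\rho$ such that

$$M\ge K^2L,\qquad C_3w\le\rho\le|J|/20,\qquad\gamma:=\frac M{\rho N}\le\gamma_0, \tag{4.6}$$

where $C_3$ is a large constant and $\gamma_0$ is a small one. Put
$$s=M/N,\qquad\nu=\sqrt{ML}/N,\qquad\mathcal C=[i_0+2\rho N,\ i_1-2\rho N].$$
Note that $\nu\le\min(s,w)$ and $s\le\gamma$.

**Lemma 5.** *Under (4.2) and (4.6), $S$ can be coupled with a sample $S'$ of the same law, whose quantities are marked by primes, so that the following holds.*

*(a) For $i\in\mathcal C$ we have $\xi'_{i+M}=\xi_i$ and $U'_{i+M}=U_i+s_+$. The shift $s_+$ does not depend on $i$, and $s_+=s+O(\nu)$ with high probability.*

*(b) Let $\tilde P=\hat P'-M$ and*
$$Z=\frac1{Kh}\Big[\sum_{t\in\tilde P\cap\mathcal C}\min(\operatorname{dist}(t,\hat P),h)+\sum_{t\in\hat P\cap\mathcal C}\min(\operatorname{dist}(t,\tilde P),h)\Big].$$
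*Then*

$$\mathsf EZ\lesssim\sqrt\beta,\qquad\beta=\frac Dh\Big(\frac{M^2w^2}{\rho N}+\rho w\sqrt{ML}\Big). \tag{4.7}$$

*Proof.* **Step 1: the coupling.** Choose a smooth function $0\le\chi\le1$ that vanishes outside $[i_0,i_1]$ and equals $1$ on $[i_0+\rho N,i_1-\rho N]$, with $|\chi'|\lesssim(\rho N)^{-1}$ and $|\chi''|\lesssim(\rho N)^{-2}$.

Let $\pi_\tau$ be the flow of the vector field $M\chi$, and let $\pi'_\tau$ be its spatial derivative. Differentiating the flow equation gives, for $|\tau|\le1$,

$$|\partial_\tau\pi_\tau|\le M,\quad|\partial_\tau^2\pi_\tau|\lesssim\gamma M,\quad|\partial_\tau\pi'_\tau|\lesssim\gamma,\quad|\partial^2_\tau\pi'_\tau|\lesssim\gamma^2. \tag{4.8}$$

The maps $\pi_\pm=\pi_{\pm1}$ are mutually inverse. They are the identity outside $[i_0,i_1]$, and translations by $\pm M$ on a unit neighborhood of $\mathcal C$.

Represent the noise as $\xi_i=W(i)-W(i-1)$, where $W$ is a Brownian motion independent of $U$. Define new Brownian motions by
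$$W^\pm(\pi_\pm(u))=\int_0^u\sqrt{\pi'_\pm}\,dW .$$
Define $U^\pm$ by rotating the spacings $U_i-U_{i-1}$, $i_0<i\le i_1$, cyclically by $\pm M$ places.

Uniform spacings are exchangeable. So the maps $S=(U,W)\mapsto S^\pm=(U^\pm,W^\pm)$ preserve the law, and they are inverse to each other. For $i\in\mathcal C$ we have $U^\pm_{i\pm M}=U_i\pm s_\pm$, where
$$s_+=U_{i_1}-U_{i_1-M},\qquad s_-=U_{i_0+M}-U_{i_0}.$$
Taking $S'=S^+$ and using (3.2) proves (a).

Moreover, each difference $U_i^\pm-U_i$ is the difference of two sums of equally many, at most $M$, consecutive spacings. So with high probability

$$U_i^\pm-U_i=O(\nu)\quad\text{for all } i. \tag{4.9}$$

**Step 2: a second difference.** Let $Q'=\pi_+\hat P$ and $Q=\pi_-\hat P'$, with knots rounded to integers. With high probability both partitions are admissible. Indeed, for cells of lengths $l,l'\asymp n$ adjacent to a knot $t\in NJ$,
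$$\mu_F=(1+O(w))\,f'(t/N)\,\frac{\sqrt{ll'(l+l')}}{2N},$$
and the maps change $l$, $l'$ and $f'(t/N)$ by factors $1+O(\gamma+1/n)$.

Put
$$\Gamma=[\mathrm{RSS}(Q)-\mathrm{RSS}(\hat P)]+[\mathrm{RSS}'(Q')-\mathrm{RSS}'(\hat P')]\ge0,$$
and let $H(S,P)=\mathrm{RSS}(P)-\sigma^2|\xi|^2$. Regrouping the terms,
$$\Gamma=[H(S^+,\pi_+\hat P)-H(S,\hat P)]+[H((S')^-,\pi_-\hat P')-H(S',\hat P')].$$
Since $S'$ has the law of $S$,

$$\mathsf E\Gamma=\mathsf E\big[H(S^+,\pi_+\hat P)+H(S^-,\pi_-\hat P)-2H(S,\hat P)\big]. \tag{4.10}$$

We estimate the bracket cell by cell, on an event of high probability.

**Step 3: one cell.** Let $\vartheta(u)=f(U_{\lceil u\rceil})$, and define $\vartheta^\pm$ in the same way from $U^\pm$. The contribution of a cell $I$ to $H$ is

$$\min_c\Big[\int_I(\vartheta-c)^2du+2\sigma\int_I(\vartheta-c)\,dW\Big]. \tag{4.11}$$

This formula also makes sense for real endpoints. For a cell of length $\asymp n$, the minimizing $c$ satisfies $|\vartheta-c|\lesssim w$ on the cell. The three Brownian motions oscillate by $O(\sqrt L)$ on unit intervals. So rounding an endpoint changes (4.11) by $O(w\sqrt L)$. We first work without rounding.

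Cells of $\hat P$ disjoint from $(i_0,i_1)$ contribute zero to (4.10). For any other cell $I$, let $c$ be its optimal level, $u_*$ its right endpoint, and $r=\vartheta-c$. Define on $I$
$$\Delta_\pm=\vartheta^\pm\circ\pi_\pm-\vartheta,\qquad\delta_\pm=\Delta_\pm-\Delta_\pm(u_*),$$
$$\varphi_\pm=\sqrt{\pi'_\pm}\,(r+\delta_\pm)-r,\qquad\varphi=\varphi_++\varphi_- .$$
Use the level $c+\Delta_\pm(u_*)$ on $\pi_\pm I$ and change variables. The contribution of $I$ to (4.10) is then at most
$$\int_I(2r\varphi+\varphi_+^2+\varphi_-^2)\,du+2\sigma\int_I\varphi\,dW .$$

Given $U$ and $I$, the function $\varphi$ is affine in $c$, so it lies in a fixed space of dimension at most two. A union bound over all integer intervals therefore gives
$$\Big|\int_I\varphi\,dW\Big|\lesssim\sqrt{nL}\,\sup|\varphi|\le nw\sup|\varphi|.$$
Thus the contribution of $I$ is at most

$$Cn\big(w\sup|\varphi|+\sup\varphi_+^2+\sup\varphi_-^2\big). \tag{4.12}$$

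**Step 4: summation.** First let $I\subset\mathcal C$. No rounding is needed, $\varphi_\pm=\delta_\pm$, and $\Delta_\pm=f(x\pm s_\pm)-f(x)$, where $x=U_{\lceil u\rceil}$ ranges over an interval of length $O(w)$. As $s_\pm=s+O(\nu)$, differentiation in $x$ gives
$$\varphi_\pm=O(sw),\qquad\varphi=O((s^2+\nu)w).$$
By (4.12), these cells contribute at most $CNw^2(s^2+\nu)$ in total.

There are $O(\rho K)$ remaining cells. By (3.2) and (4.9),
$$U^\pm_{\lceil\pi_\pm u\rceil}=U_{\lceil u\rceil}+\frac{\pi_\pm u-u}N+O(\nu).$$
Also $U_{\lceil u\rceil}=u/N+O(\sqrt{L/N})$ and $s\sqrt{L/N}\le\nu$. Hence
$$\Delta_\pm(u)=f(\pi_\pm u/N)-f(u/N)+O(\nu).$$
By (4.8), the two smooth terms have derivatives $O(\gamma/N)$, and their sum has derivative $O(\gamma^2/N)$. Therefore $\delta_\pm=O(\gamma w+\nu)$ and $\delta_++\delta_-=O(\gamma^2w+\nu)$.

Also by (4.8), $\sqrt{\pi'_\pm}=1+O(\gamma)$ and $\sqrt{\pi'_+}+\sqrt{\pi'_-}=2+O(\gamma^2)$. It follows that
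$$\varphi_\pm=O(\gamma w+\nu),\qquad\varphi=O(\gamma^2w+\nu).$$
Including rounding, these cells contribute at most $C\rho K(\lambda\gamma^2+nw\nu+w\sqrt L)$.

Adding the two bounds and using $M\ge K^2$ and $\rho\ge w$, we obtain
$$\mathsf E\Gamma\lesssim\frac{M^2w^2}{\rho N}+\rho w\sqrt{ML}=\frac{\beta h}D .$$

**Step 5: conclusion.** We have $\tilde P\cap\mathcal C\subset Q$ and $(\hat P\cap\mathcal C)+M\subset Q'$. Since $\rho\ge C_3w$, these points lie between the first and last knots in $NJ$ of both optimal partitions.

Apply Lemma 4 to both samples. Outside an event of probability $O(\alpha+N^{-10})$, it gives $\Gamma\gtrsim\alpha hZ/D$. Since $Z$ is bounded, $\mathsf EZ\lesssim\alpha+\beta/\alpha$. Take $\alpha=\sqrt\beta$ if $\beta\le1$. Otherwise (4.7) is trivial. □

### 4.4. Proof of Theorem 1

Put $\kappa=N^{1/3}L^2/K^2$, and note that $w\le\kappa$. Since $\sup|b|\lesssim w$, it suffices to treat $\kappa$ below a small constant. Choose
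$$\rho=\kappa^{1/2},\qquad m=\kappa^{-1/8},\qquad h=\lfloor n\rfloor .$$
For a real $s_0\in[mw,2mw]$, let $M=\lceil Ns_0\rceil$. Then $\gamma\lesssim\kappa^{3/8}$, and (4.2) and (4.6) hold. In (4.7),
$$\beta\lesssim\frac{m^2\kappa}\rho+\rho\sqrt m\,K^{1/2}N^{-1/6}L^{5/2}\lesssim\kappa^{1/4},$$
because $\kappa^{3/16}K^{1/2}N^{-1/6}\le N^{-1/16}L^{3/8}$. Thus $\mathsf EZ\lesssim\kappa^{1/8}$.

Let $J'$ be $J$ with a segment of length $4\rho$ removed at each end. We compare the residuals $r=\hat f-f$ and $r'=\hat f'-f$ of the coupled trees on $J'$. With high probability both are $O(w)$.

Take a cell $I$ of $\hat P$ whose leaf meets $J'$. Let $Z_I$ be the sum of the terms of $KhZ$ that correspond to the ends of $I$ and to the knots of $\tilde P$ inside $I$. Then $\sum_IZ_I\le2NZ$.

Suppose that $Z_I\le cn$ with a small constant $c$. Each end of $I$ has a knot of $\tilde P$ within distance $Z_I$. These two knots are consecutive, because a knot between them would contribute $\gtrsim n$ to $Z_I$. So they bound a cell $\tilde I\subset\mathcal C$. Summing $Y_i-\bar Y_I$ over the two intervals in which the cells differ gives
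$$|\bar Y_{\tilde I}-\bar Y_I|\lesssim\frac{wZ_I+\sqrt{Z_IL}}n\lesssim w\sqrt{Z_I/n}.$$
The function $f(\cdot+s_+)-f$ oscillates by $O(sw)$ over these leaves. So Lemma 5(a) gives, for $x\in(U_{i-1},U_i]$ with $i\in I\cap\tilde I$,
$$|r'(x+s_+)-r(x)|\lesssim sw+w\sqrt{Z_I/n}.$$
The rest of the leaf has length $O((Z_I+L)/N)$. Hence the integral of the squared difference over the leaf is
$$O\big(w^3s^2+w^2(Z_I+L)/N\big).$$
If $Z_I>cn$, this bound holds trivially.

The function $r'$ is $O(w)$ and has total variation $O(1)$. So its translates by $s_+$ and $s_0$ are at squared distance $O(w\nu)$. The numbers $s^2$, $KL/N$ and $\nu/w$ are all $O(\kappa^{1/2})$. Summing over the leaves gives
$$\int_{J'}(r'(x+s_0)-r(x))^2dx\lesssim w^2(Z+\kappa^{1/2}).$$
Both residuals have expectation $b$. By Jensen's inequality,

$$\int_{J'}(b(x+s_0)-b(x))^2dx\lesssim w^2\kappa^{1/8}\qquad\text{for all }s_0\in[mw,2mw]. \tag{4.13}$$

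Next consider the integral of $r$ over an interval of length $mw$ in $J$. It has three parts.

- The function $g_{\hat P}-f$ integrates to zero over each of its steps, so it contributes $O(w^2)$.
- By (3.3), the cell means of $z$ contribute $O(w^2+\sqrt{mwL/N})$.
- Moving $O(m)$ jumps from $t_j/N$ to $U_{t_j}$ contributes $O(mw\sqrt{L/N})$.

So the mean of $r$ over the interval is $O(w/\sqrt m)$, and the same holds for $b$.

Averaging (4.13) over $s_0$ now yields $\int_{J'}b^2\lesssim w^2(\kappa^{1/8}+1/m)$. The set $J\setminus J'$ contributes $O(\rho w^2)$. This proves (4.1).

If $f'\ne0$ almost everywhere, finitely many such intervals $J$ cover $[0,1]$ up to a set of arbitrarily small measure. On that set we use $\sup|b|\lesssim w$, whose constant does not depend on $J$. So $B=o(w^2)$ when $\kappa\to0$, and Proposition 1 gives the remaining statements. □

## 5. The variance for a monotone regression function

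**Theorem 2.** *Suppose that $f'$ has no zeros on $[0,1]$. Under (3.1),*
$$V\lesssim\min\big(N^{-1/3}\log N,\ K^{-2}\big).$$
*If also $K\ge\log^8N$, then*
$$V\gtrsim\min\big(N^{-1/3}\log^{-2}N,\ K^{-2}\big).$$
*In particular, under (3.1), $B/A\to1$ if $K=o(N^{1/6}/\sqrt{\log N})$, whereas $B/A\to0$ if $K/(N^{1/6}\log N)\to\infty$.*

*Proof.* Take $J=[0,1]$. Then $(p,q,k)=(0,N,K)$, so $P^*$ is not random. By (4.3) and Lemma 3, with high probability
$$\|g_{\hat P}-g_{P^*}\|^2\lesssim w^2K\,T(\hat P)/N\lesssim N^{-1/3}L .$$
Together with (3.6), this gives $V\le\mathsf E\|\hat f-g_{P^*}\|^2\lesssim N^{-1/3}L$. Also $V\le R\lesssim K^{-2}$. The two limits now follow from Proposition 1 and Theorem 1.

If $K\ge N^{1/4}$, the lower bound follows from Theorem 1. Let $L^8\le K<N^{1/4}$. Apply Lemma 5 with
$$\rho=1/20,\qquad M=h=\big\lfloor\delta\min(KN^{2/3}L^{-2},n)\big\rfloor,$$
where $\delta$ is a small constant. Conditions (4.2) and (4.6) hold for large $N$, and
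$$\beta\lesssim\delta+\delta^{-1/2}\big(L^{7/2}K^{-1/2}+L^{5/2}N^{-1/24}\big)=\delta+o(1).$$
So with probability at least $1/2$, both samples satisfy (3.2) and $Z\lesssim\sqrt\delta$. We work on this event.

The partition $\hat P$ has $\gtrsim K$ knots in $[N/3,2N/3]$. At most $4KZ$ of them are at distance $M/4$ or more from $\tilde P$. For small $\delta$, there remain $\gtrsim K$ knots $t$ for which $\hat P'$ has a knot in $[t+3M/4,\,t+5M/4]$. All cells have length $\gtrsim M/\delta$, so $\hat P'$ has no knot in $[t-M,\,t+3M/4)$.

By (3.2), (4.9) and $\nu=o(s)$, the tree $\hat f'$ is constant on $(U_t-s/2,\,U_t+s/2)$. The tree $\hat f$ has exactly one jump there, at the midpoint. By Lemma 1 and (3.5), this jump has size $\gtrsim w$. These intervals are disjoint, so $\|\hat f-\hat f'\|^2\gtrsim Kw^2s$.

The two trees have the same law. Therefore
$$4V\ge\mathsf E\|\hat f-\hat f'\|^2\gtrsim wM/N\asymp\min(N^{-1/3}L^{-2},K^{-2}).\qquad\square$$

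Up to logarithms, the variance is first constant in $K$ and then decreases as $K^{-2}$. For a fixed partition into equal cells, by contrast, the noise contributes a variance of order $K/N$.

## 6. Greedy trees and ensembles

The greedy tree of depth $j$ is built by splitting every cell at its best point, $j$ times in succession. Cells with one observation are not split. For the linear model of [15], it behaves differently from the least squares tree.

**Proposition 2.** *Let $f(x)=x$ and $K=2^j\le N^{1/3}L^{-2}$. As $N\to\infty$, the greedy tree satisfies*
$$V\lesssim K^{-1}N^{-1/3}L^{4/3},\qquad R/A\to1,\qquad B/A\to1 .$$

*Proof.* We use the standard cube-root estimate for one split (compare [2; 6]). Assume (3.2), and take a cell of length $l\ge N^{2/3}L$. Let its best split be at distance $u$ from its middle split.

Between these two splits, the term $Na(\cdot)$ in (3.4) differs by $lu^2/(4N^2)+O(1)$. The difference of the vectors $G$ has three constant pieces and squared norm $O(ul^2/N^2)$. By (3.3),
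$$lu^2/N^2\lesssim(l/N)\sqrt{uL}+L,$$
and hence $u\lesssim N^{2/3}L^{1/3}$.

By induction on the depth, every knot is within $O(N^{2/3}L^{4/3})=o(n)$ of its dyadic position. In particular, every cell has length at least $n/2\ge N^{2/3}L$, as the induction requires.

Let $g$ be the best approximation of $f$ with $K$ steps, which has equal steps. The arguments for (3.6) and (4.3) apply to the greedy tree and give
$$\mathsf E\|\hat f-g\|^2\lesssim wN^{-1/3}L^{4/3}=o(w^2).$$
All three statements follow. □

So for $f(x)=x$ and $N^{1/6}L\ll K=2^j\le N^{1/3}L^{-2}$, the two methods use the same class and both have error $(1+o(1))/(12K^2)$. Asymptotically, this error is all bias for one method and all variance for the other.

The difference becomes visible in ensembles. Divide the sample into a fixed number $m$ of equal parts, build a tree with $K$ leaves on each part, and average the trees.

**Corollary.** *If $f'\ne0$ almost everywhere and $N^{1/6}L\ll K\ll(N/L)^{1/3}$, the average of least squares trees has error $(1/m+o(1))A$. The error of the average is instead $(1+o(1))A$ in each of the following cases:*

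- *least squares trees, when $f'$ has no zeros and $1\ll K\ll N^{1/6}L^{-1/2}$;*
- *greedy trees, when $f(x)=x$ and $K=2^j\ll N^{1/3}L^{-2}$.*

*Proof.* The trees are independent. So the error is $B+V/m$, where $B$ and $V$ refer to the sample size $N/m$. Apply Theorems 1 and 2 and Propositions 1 and 2. □

## 7. Discussion

For least squares trees in the range (3.1) and a smooth regression function without critical points, the squared bias estimates the measure of adequacy up to about $N^{1/6}$ leaves. Beyond that level the approximation error appears as variance. A large variance therefore need not indicate overfitting: it can make up almost all of an error that falls when more leaves are added.

The results also separate the roles of the two decompositions. The measure of adequacy predicts the error of a single underfitted tree, but it is the same for greedy and least squares trees. The bias distinguishes them, and it determines whether averaging independent trees will help.

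Several questions remain open. The transition is located only up to logarithmic factors, and we do not claim that the exponent $1/8$ in (4.1) is best possible. The proofs use Gaussian noise and the ordering of a single feature, so other noise laws and trees with several features require further arguments.
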